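# One Projection Is Enough: A Short Proof of the SRG Separation Theorems for Matrix Robust Nonsingularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of two theorems of Zhang, Zhao, Braun and Chen on the nonsingularity of $I+G\Delta$, where $G$ is a complex square matrix and $\Delta$ ranges over all complex matrices whose rotated scaled relative graph ($\theta$-SRG) lies in a given planar region. When $\theta$ is prescribed and the region is symmetric about the $\theta$-axis, robust nonsingularity is equivalent to an SRG separation condition. When $\theta$ is not prescribed, separation from a circular hull of the region is sufficient, and it is necessary for every $G$ exactly when the region is symmetric and circularly connected. The original proofs pass through three-dimensional Davis-Wielandt shells. We replace that passage by one orthogonality identity, which gives a formula for a perturbation causing singularity. The argument is self-contained and covers all matrix sizes at once. The associated sufficient conditions for robust stability of stable real rational systems follow as a corollary.**

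## I. INTRODUCTION

A robustness test is exact if each of its failures is witnessed by an admissible perturbation. For the small-gain test on matrices, the witness is a rank-one matrix built from one input-output pair [2]. This is the reason that the necessity of that test is so easy to prove.

The scaled relative graph (SRG) [3], [4] and its rotated version, the $\theta$-SRG [5], record angle as well as gain, so any planar region can be used to describe an uncertainty. For mixed gain-phase uncertainties in cyclic interconnections, necessary and sufficient conditions are given by Yang, Chen and Qiu [6]. For general closed regions, Zhang, Zhao, Braun and Chen [1, Thms. 1 and 2] determined when SRG separation is an exact test for the nonsingularity of $I+G\Delta$.

The proof in [1] has three stages. It quotes a separation criterion for Davis-Wielandt (DW) shells and unitary orbits [5], [7], [8]. It computes the union of the shells of all admissible perturbations, treating scalars separately. Finally, it transfers the separation from three dimensions back to the plane. The authors remark that the shells could be avoided by adapting arguments from [5], but do not carry this out [1, Rem. 4]. We know of no other proof for general regions.

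Here we build the witness from one input-output pair, as in the small-gain case. Our contributions are as follows:

1. We show that if $z$ and its mirror image $z_\theta$ are the SRG points of a pair $(u,y)$, then $y-zu$ and $y-z_\theta u$ are orthogonal. One orthogonal projection then gives a matrix that maps $u$ to $y$ and has $\theta$-SRG $\{z,z_\theta\}$.
2. We deduce both theorems of [1] in full, using no shells, no unitary orbits and no case distinction on the dimension.

The theorems belong to [1], and what we offer is the proof. Remark 1 credits the earlier ideas that it uses.

*Outline*. Sec. II fixes the definitions. Sec. III proves the key lemma and states the two theorems, whose proofs are in the Appendix. Sec. IV derives the system-level conditions.

### A. Notation

We write $\mathbf i=\sqrt{-1}$ and $\langle u,y\rangle=u^{\mathsf H}y$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb C^n$. Throughout, $n\geqslant1$ is fixed. For $\theta\in\mathbb R$, the $\theta$-axis is the line $e^{\mathbf i\theta}\mathbb R$. The coordinate of $z\in\mathbb C$ along this axis and the mirror image of $z$ in it are
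$$r_\theta(z):=\operatorname{Re}(e^{-\mathbf i\theta}z),\qquad z_\theta:=e^{2\mathbf i\theta}\bar z .$$
A *region* is any subset $\mathbf X$ of $\mathbb C$, and $\operatorname{star}\mathbf X:=\bigcup_{\tau\in[0,1]}\tau\mathbf X$. The proper stable real rational $n\times n$ matrices form the set $\mathcal{RH}_\infty^{n\times n}$.

## II. PROBLEM FORMULATION

### A. Region-Induced Uncertainties

For $u,y\in\mathbb C^n$ with $u\ne0$, put
$$Z_\theta(u,y):=\left\{z\in\mathbb C:\ |z|=\frac{\|y\|}{\|u\|},\ \ r_\theta(z)=\frac{r_\theta(\langle u,y\rangle)}{\|u\|^2}\right\}.\tag{1}$$
This is the intersection of a circle with a line perpendicular to the $\theta$-axis. By the Cauchy-Schwarz inequality it is nonempty, so it is a mirror pair $\{z,z_\theta\}$, possibly with $z=z_\theta$. It is unchanged when $u$ and $y$ are multiplied by the same nonzero scalar. Also, $\lambda\in Z_\theta(u,\lambda u)$ for all $\lambda\in\mathbb C$.

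The $\theta$-SRG and the inverse $\theta$-SRG of $M\in\mathbb C^{n\times n}$ are
$$\mathbf{SRG}_\theta(M):=\bigcup_{u\neq0}Z_\theta(u,Mu),\qquad \mathbf{SRG}^{-1}_\theta(M):=\bigcup_{y:\,My\neq0}Z_\theta(My,y).\tag{2}$$
These are the definitions of [1, Secs. II-A and III-A], written out for each vector. A region $\mathbf X$ induces the uncertainty sets
$$\mathcal X_\theta:=\{\Delta\in\mathbb C^{n\times n}:\mathbf{SRG}_\theta(\Delta)\subseteq\mathbf X\},\qquad \mathcal X:=\bigcup_{\vartheta\in\mathbb R}\mathcal X_\vartheta .$$

### B. Matrix Robust Nonsingularity Problem

**Definition 1 (Matrix Robust Nonsingularity (MRN)).** MRN holds for $G\in\mathbb C^{n\times n}$ with respect to $\varXi\subseteq\mathbb C^{n\times n}$ if $I+G\Delta$ is nonsingular for every $\Delta\in\varXi$.

The question is: *when does a separation condition on $\mathbf{SRG}^{-1}_\theta(-G)$ characterise MRN with respect to $\mathcal X_\theta$ or $\mathcal X$?*

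## III. MATRIX ROBUST NONSINGULARITY

### A. Preliminaries on Interpolation

The following lemma shows that one input-output pair can always be realised by a matrix without creating any further SRG points.

**Lemma 1 (Interpolation).** *Let $u\neq0$ and $z\in Z_\theta(u,y)$. Let $P$ be the orthogonal projection onto the span of $y-zu$, so that $P=0$ if $y=zu$. Then*
$$\Delta:=zI+(z_\theta-z)P\tag{3}$$
*satisfies $\Delta u=y$ and $\mathbf{SRG}_\theta(\Delta)=\{z,z_\theta\}$.*

*Proof.* After multiplying $y$, $z$ and $\Delta$ by $e^{-\mathbf i\theta}$ and rescaling $(u,y)$, we may assume $\theta=0$ and $\|u\|=1$. Then (1) says that $\|y\|^2=z\bar z$ and $\langle u,y\rangle+\langle y,u\rangle=z+\bar z$. Hence
$$\langle y-zu,\ y-\bar zu\rangle=z\bar z-\bar z(z+\bar z)+\bar z^2=0 .\tag{4}$$
Thus $P(y-zu)=y-zu$ and $P(y-\bar zu)=0$. Subtracting gives $(\bar z-z)Pu=y-zu$, that is, $\Delta u=y$.

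The matrix $\Delta$ acts as $\bar z$ on the range of $P$ and as $z$ on its orthogonal complement. So $\|\Delta v\|=|z|\|v\|$ and $\operatorname{Re}\langle v,\Delta v\rangle=\operatorname{Re}(z)\|v\|^2$ for all $v$. Therefore $Z_0(v,\Delta v)=\{z,\bar z\}$ for all $v\ne0$. ∎

**Remark 1.** For $z\ne0$, the matrix $\Delta/z$ is a complex Householder reflector carrying $zu$ to $y$. Such reflectors are classical; see [9]. The extra information in (4) is that the only other eigenvalue $\Delta$ can have is $z_\theta$. Studying the eigenvalues of a normal matrix through a single input-output pair goes back to Wielandt [10]. Diagonal matrices with entries $z,z_\theta$ appear in the proof of [1, Prop. 2], where they fill out the union of shells; the DW criterion then supplies a suitable unitary conjugate. Identity (4) gives the eigenspaces directly, which makes both of those steps unnecessary. Of the remaining steps, the sufficiency argument in Appendix A is standard graph separation (cf. [4]). In Appendix B, the chord argument is a one-vector form of an inclusion in [1, Prop. 2], and the scalar test matrices are those of [1].

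### B. Robust Conditions: Prescribed Axis

**Definition 2 ($\theta$-symmetry).** A region $\mathbf X$ is *$\theta$-symmetric* if $z\in\mathbf X$ implies $z_\theta\in\mathbf X$.

**Theorem 1 (Matrix $\theta$-Uncertainty; [1, Thm. 1]).** *Let $\theta\in\mathbb R$, let $\mathbf X$ be a $\theta$-symmetric region, and let $G\in\mathbb C^{n\times n}$. Then MRN holds for $G$ with respect to $\mathcal X_\theta$ if and only if*
$$\mathbf{SRG}^{-1}_\theta(-G)\cap\mathbf X=\emptyset .$$

*Proof.* See Appendix A. ∎

Discs centred at the origin, and cones and sectors with $\theta$ along their bisector, are special cases.

**Example 1.** Take $\theta=0$, $\mathbf X=\{\pm\mathbf i\}$ and $G=\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$. Since $G$ is nilpotent, no scalar $\Delta$ makes $I+G\Delta$ singular. However, $y=(0,1)^{\mathsf T}$ and $u=-Gy=(1,0)^{\mathsf T}$ give $Z_0(u,y)=\mathbf X$, so separation fails. With $z=\mathbf i$, formula (3) returns $\Delta=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and $I+G\Delta=\operatorname{diag}(0,1)$.

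### C. Robust Conditions: Unknown Axis

**Definition 3 ($\theta$-circular connectedness).** The $\theta$-axis cuts each circle $|z|=\gamma$, $\gamma>0$, into two closed semicircles. A region is *$\theta$-circularly connected* if its intersection with every such semicircle is connected or empty.

The *$\theta$-circular hull* of $\mathbf X$ is
$$\operatorname{cir}^\theta\mathbf X:=\{z:\ \exists\,a,b\in\mathbf X,\ \ |a|=|b|=|z|,\ \ r_\theta(a)\leqslant r_\theta(z)\leqslant r_\theta(b)\}.\tag{5}$$
It is $\theta$-symmetric and contains $\mathbf X$. In [1], the hull of a closed region is formed by filling in, on each circle, all angular deviations from $\theta$ between the smallest and the largest occurring in $\mathbf X$. This gives the same set, because the extremes are attained and $r_\theta(z)$ is $|z|$ times the cosine of the deviation.¹

**Observation 1 ([1, Obs. 1]).** *A region $\mathbf X$ equals $\operatorname{cir}^\theta\mathbf X$ if and only if it is $\theta$-symmetric and $\theta$-circularly connected.*

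*Proof.* The origin belongs to both sets or to neither. For $\gamma>0$, the map $r_\theta$ is a homeomorphism from each of the two semicircles onto $[-\gamma,\gamma]$. Let $J_+,J_-$ be the images of the two parts of $\mathbf X$. For the hull, both images are the convex hull of $J_+\cup J_-$. So the two sets agree on this circle exactly when $J_+=J_-$ (symmetry) and this set is an interval or empty (connectedness). ∎

**Theorem 2 (Matrix General Uncertainty; [1, Thm. 2]).** *Let $\mathbf X$ be a region and let $\theta\in\mathbb R$. MRN holds for $G\in\mathbb C^{n\times n}$ with respect to $\mathcal X$ if*
$$\mathbf{SRG}^{-1}_\theta(-G)\cap\operatorname{cir}^\theta\mathbf X=\emptyset .\tag{6}$$
*Condition (6) is necessary for every $G\in\mathbb C^{n\times n}$ if and only if $\mathbf X$ is $\theta$-symmetric and $\theta$-circularly connected.*

*Proof.* See Appendix B. ∎

**Remark 2.** In [1], both theorems assume that $\mathbf X$ is closed, and the second assumes $n\geqslant2$. With the hull defined by (5), neither assumption is needed.

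¹ The "circular cross section" is denoted $\mathbf D_\gamma\cap\mathbf X$ in [1], and the proofs there use it as the intersection with the circle $|z|=\gamma$. We follow that meaning, with empty sections contributing nothing. With solid discs the necessity assertion would be false. For $\theta=0$, the region $|z-2|\leqslant1$ would satisfy both hypotheses, yet its hull would contain the outside point $3e^{\mathbf i\pi/6}$, to which the last step of Appendix B applies.

## IV. SYSTEM ROBUST STABILITY

We call $G\in\mathcal{RH}_\infty^{n\times n}$ *robustly stable* with respect to $\varXi\subseteq\mathcal{RH}_\infty^{n\times n}$ if $I+G\Delta$ has an inverse in $\mathcal{RH}_\infty^{n\times n}$ for every $\Delta\in\varXi$. For each $\omega\in[0,\infty]$, let a region $\mathbf X(\omega)$ and an angle $\theta(\omega)$ be given. Let $\varXi_\theta$ consist of those $\Delta\in\mathcal{RH}_\infty^{n\times n}$ with $\mathbf{SRG}_{\theta(\omega)}(\Delta(\mathbf i\omega))\subseteq\mathbf X(\omega)$ for all $\omega$. Let $\varXi_*$ be the union of the sets $\varXi_\vartheta$ over all functions $\vartheta:[0,\infty]\to\mathbb R$. The separation conditions of [1, Thms. 3 and 4] now follow by the usual homotopy argument.

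**Corollary 1 (System Uncertainties).** *A system $G\in\mathcal{RH}_\infty^{n\times n}$ is robustly stable with respect to:*

1. *$\varXi_\theta$, if $\mathbf{SRG}^{-1}_{\theta(\omega)}(-G(\mathbf i\omega))\cap\operatorname{star}\mathbf X(\omega)=\emptyset$ for all $\omega\in[0,\infty]$;*
2. *$\varXi_*$, if $\mathbf{SRG}^{-1}_{\theta(\omega)}(-G(\mathbf i\omega))\cap\operatorname{star}\operatorname{cir}^{\theta(\omega)}\mathbf X(\omega)=\emptyset$ for all $\omega\in[0,\infty]$.*

*Proof.* For 1), take $\Delta\in\varXi_\theta$ and put $f_\tau:=\det(I+\tau G\Delta)$ for $\tau\in[0,1]$. By (1), the $\theta(\omega)$-SRG of $\tau\Delta(\mathbf i\omega)$ lies in $\tau\mathbf X(\omega)\subseteq\operatorname{star}\mathbf X(\omega)$. The sufficiency part of Appendix A, which uses no symmetry, gives $f_\tau(\mathbf i\omega)\neq0$ for $\omega\in[0,\infty]$. The same holds for negative $\omega$ because $f_\tau$ has real coefficients. By the argument principle, the number of zeros of $f_\tau$ in the right half-plane is independent of $\tau$, and $f_0=1$. So $1/f_1$ is proper and stable, and so is $(I+G\Delta)^{-1}$ by Cramer's rule.

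For 2), use inclusion (7) of Appendix B and apply 1) to the regions $\operatorname{cir}^{\theta(\omega)}\mathbf X(\omega)$. ∎

**Remark 3.** As in [1], these conditions are only claimed to be sufficient. We do not address the system-level converse conjectured in [1, Rem. 6].

## V. CONCLUSIONS

We have derived the two matrix theorems of [1] from the orthogonality identity (4). It turns any point at which separation from a symmetric region fails into an admissible perturbation that makes $I+G\Delta$ singular. It also shows why symmetry is the relevant hypothesis: the $\theta$-SRG of that perturbation consists of the offending point and its mirror image, and nothing else.

## APPENDIX

### A. Proof of Theorem 1

**Sufficiency.** Suppose that $(I+G\Delta)u=0$ with $\Delta\in\mathcal X_\theta$ and $u\ne0$. Put $y=\Delta u$, so that $u=-Gy$. By (2), the nonempty set $Z_\theta(u,y)$ lies both in $\mathbf{SRG}^{-1}_\theta(-G)$ and in $\mathbf{SRG}_\theta(\Delta)\subseteq\mathbf X$. So separation fails.

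**Necessity.** Suppose that $z\in\mathbf{SRG}^{-1}_\theta(-G)\cap\mathbf X$. Then $z\in Z_\theta(u,y)$ for some $y$ with $u=-Gy\neq0$. Lemma 1 gives $\Delta$ with $\Delta u=y$ and $\mathbf{SRG}_\theta(\Delta)=\{z,z_\theta\}$. By symmetry $\Delta\in\mathcal X_\theta$, and $(I+G\Delta)u=u+Gy=0$. So MRN fails. ∎

### B. Proof of Theorem 2

**Sufficiency.** By Theorem 1 applied to $\operatorname{cir}^\theta\mathbf X$, it is enough to show that
$$\mathbf{SRG}_\theta(\Delta)\subseteq\operatorname{cir}^\theta\mathbf X\qquad\text{for all }\Delta\in\mathcal X .\tag{7}$$
Let $\Delta\in\mathcal X_\vartheta$ and $\|u\|=1$. Write $c=\langle u,\Delta u\rangle$ and $Z_\vartheta(u,\Delta u)=\{a,b\}\subseteq\mathbf X$. By (1), $a$ and $b$ are the points where a line through $c$ meets the circle of radius $\|\Delta u\|$ about the origin. Since $|c|\leqslant\|\Delta u\|$, the point $c$ lies on the chord $[a,b]$. So each $z\in Z_\theta(u,\Delta u)$ has $|z|=|a|=|b|$, and $r_\theta(z)=r_\theta(c)$ lies between $r_\theta(a)$ and $r_\theta(b)$. By (5), $z\in\operatorname{cir}^\theta\mathbf X$.

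**Necessity when both properties hold.** By Observation 1, $\mathbf X=\operatorname{cir}^\theta\mathbf X$. MRN with respect to $\mathcal X$ implies MRN with respect to its subset $\mathcal X_\theta$, and Theorem 1 gives (6).

**Failure of necessity otherwise.** By Observation 1, there is a point $z\in\operatorname{cir}^\theta\mathbf X\setminus\mathbf X$, and $z\neq0$ by (5). Take $G=-z^{-1}I$. Then $z\in\mathbf{SRG}^{-1}_\theta(-G)$, so (6) fails. On the other hand, $\lambda\in Z_\vartheta(u,\lambda u)$ shows that every eigenvalue $\lambda$ of every $\Delta\in\mathcal X$ lies in $\mathbf X$. Hence $I+G\Delta=I-\Delta/z$ is nonsingular for all $\Delta\in\mathcal X$, and MRN holds. ∎
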